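# Where Does Quantized Boosting Stop? Tight Error Floors for Low-Bit Gradient Boosting Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Boosting Decision Trees (GBDT) can be trained with gradients and hessians rounded to a few bits. Existing theory bounds the effect of rounding on a single split. We ask about the whole run: *if quantized training continues forever, how many training samples stay misclassified?* Consider the logistic loss, $B$-bit rounding, $M$ candidate splits, and data on which stumps have edge $\gamma$. With stochastic rounding and a split gain computed from clipped leaf values, the worst-case answer is $\Theta(\log M/(\gamma^2 2^B))$, independent of the sample size $N$. Consequently $\log_2\log M+2\log_2(1/\gamma)\pm O(1)$ bits are necessary and sufficient for zero training error. The lower bound holds for every way of rounding to adjacent grid points, even one that sees the features. Both ingredients of the upper bound are needed. Round-to-nearest leaves $\Theta(\min\{N,N/(\gamma^22^B)\})$ errors. Stochastic rounding with the usual unclipped gain can leave $\Omega(\sqrt N/2^B)$ errors for $e^{\Omega(\sqrt N)}$ iterations, even when the label is the majority of three features.

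## 1 Introduction

GBDT is a standard method for tabular data, and much of its training time is spent adding gradients and hessians into histograms [2, 3]. Shi, Ke, Chen, Zheng and Liu [1] showed that these numbers can be rounded to 2–5 bits with little loss of accuracy. Their algorithm scales the rounding grid to the largest gradient and rounds stochastically. It chooses splits from the rounded values and then refits the leaves with the exact ones.

Boosting is supposed to turn a weak learner into a classifier with no training errors, and one might expect this algorithm to do so. The rounding is unbiased, the grid shrinks with the gradients, and refitting keeps noise out of the leaf values. However, the noise still decides which split is chosen. If a useless split wins, refitting sets its leaves to zero, and the next iteration faces the same problem.

In this paper we determine where training can stop for this reason. The answer depends on the rounding rule and also on a detail of the split gain. The usual score of a leaf is the best decrease of a quadratic model over all leaf values. The *clipped* score allows only values in $[-1,1]$.

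| Rounding | Score | Worst-case errors left | Bits for zero error |
|---|---|---|---|
| nearest | clipped | $\Theta(\min\{N,N/(\gamma^22^B)\})$ | $\log_2(N/\gamma^2)\pm O(1)$ |
| stochastic | unclipped | $\Omega(\sqrt N/2^B)$ for $e^{\Omega(\sqrt N)}$ iterations | at least $\frac12\log_2N-O(1)$ to finish in polynomial time |
| stochastic | clipped | $\Theta(\log M/(\gamma^22^B))$ | $\log_2(\log M/\gamma^2)\pm O(1)$ |
| any rule | either | $\Omega(\log M/(\gamma^22^B))$ | at least $\log_2(\log M/\gamma^2)-O(1)$ |

*Table 1: Summary of results. The worst case is over datasets, initial scores and tree sizes. Section 5 gives the parameter ranges.*

The upper bound rests on a property of the logistic loss: the rounding variance of a gradient is at most the grid width times the hessian. Bernstein's inequality then bounds the clipped score of pure noise independently of the size of the leaf. The lower bounds use splits whose true gain is exactly zero but whose rounded gain beats every useful split.

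## 2 Related Work

The closest work is [1]. Its Theorems 5.3 and B.3.1 bound the relative error in the gain of a fixed split of a fixed leaf. For non-constant hessians the bound requires large enough average hessians, and it is small only for balanced splits. It does not address convergence. BitBoost [4] studies deterministic quantization empirically. Nock and Williamson [5] give sufficient conditions under which RatBoost, a re-weighting algorithm with a specially designed loss, still boosts with quantized weights. We know of no earlier error floor, upper or lower, for quantized second-order tree boosting.

Variance bounds for max-scaled rounding are familiar from gradient compression [6], and the effect of stochastic rounding on gradient descent is studied in [7, 8]. There the noise enters the update. Here it acts only through a discrete choice.

Rounding to two bits is a form of importance sampling. Boosting by resampling needs about $\gamma^{-2}\log M$ samples per iteration [9, 10], which is the source of that quantity in our bounds. FilterBoost [11] uses logistic weights as acceptance probabilities. Sampled split gains are analyzed in [3, 12, 13], one iteration at a time. Our analysis must also handle a rounded denominator, which can vanish, and an effective sample size that is set by the training trajectory.

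Convergence of second-order boosting in exact arithmetic is studied in [14, 15, 16]. Clipping is not new: it is the `max_delta_step` option of XGBoost and LightGBM, and [15] mentions it as a route to convergence. Our descent lemma is the standard argument of [14, 17]. What is new is the effect of clipping on rounding noise. The half-integer gadget in Theorem 5.4 uses a standard obstruction from linear discrepancy [18].

## 3 Preliminaries of GBDT Algorithms

There are $N$ samples with labels $y_i\in\{-1,1\}$ and scores $F_i$. There are $M$ candidate splits, that is, feature–threshold pairs, each dividing the data into two nonempty parts. The loss is $\mathcal L(F)=\sum_i\ln(1+e^{-y_iF_i})$. With $q_i=1/(1+e^{y_iF_i})$, the gradients and hessians are
$$g_i=-y_iq_i,\qquad h_i=q_i(1-q_i).$$
Let $S=\sum_iq_i$, and let $\mathrm{err}(F)$ count the samples with $y_iF_i\le0$. Then $\mathrm{err}(F)\le2S$.

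For a node $s$, write $G_s$ and $H_s$ for its gradient and hessian sums. The unclipped and clipped leaf scores are
$$\psi_\infty(G,H)=\frac{G^2}{2H},\qquad \psi(G,H)=\max_{|w|\le1}\Big(-Gw-\tfrac12Hw^2\Big).$$
They agree when $|G|\le H$ and $H>0$. Otherwise $\psi=|G|-H/2$.

The *score* $\mathcal G$ of a split is the sum of the scores of its two children. Its *gain* is $\mathcal G$ minus the score of the parent. We use $\psi$ unless stated otherwise, and write $\mathcal G^*$ for the largest score of a split of the root.

## 4 Quantized Training with Clipped Gains

### 4.1 Framework

Let $B\ge2$ and $K=2^{B-1}-1$. As in [1], the grid widths are
$$\delta=\frac{\max_iq_i}{K}\le\frac1K,\qquad \delta_h=\frac{\max_ih_i}{2K}\le\frac\delta2 .$$
An iteration has three steps.

1. Round each $g_i$ to $\tilde g_i\in\{\delta\lfloor g_i/\delta\rfloor,\ \delta\lceil g_i/\delta\rceil\}$, and each $h_i$ likewise on the grid of width $\delta_h$. A tilde marks any quantity computed from the rounded values.
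2. Split the root by a candidate of largest score $\tilde{\mathcal G}$, and possibly grow the tree further.
3. Give each leaf the value $-G_s/H_s$, clipped to $[-1,1]$. Add the tree to $F$ with learning rate $\eta\in(0,1]$.

Apart from clipping, this is the algorithm of [1] with leaf-value refitting. We write $F^t$ for the scores after $t$ iterations. *Leaf-wise* growth repeatedly makes the split of largest rounded gain among all current leaves, breaking ties in a fixed order.

### 4.2 Rounding Strategies

A *rounding rule* is any way of making the choices in step 1. It may be random, correlate different samples, and depend on the features and on the past. Round-to-nearest (RN) is one such rule. Stochastic rounding (SR) makes all choices independently, with $\mathbb E\tilde g_i=g_i$ and $\mathbb E\tilde h_i=h_i$.

**Lemma 4.1** Under SR, $\operatorname{Var}\tilde g_i\le\delta h_i$ and $\operatorname{Var}\tilde h_i\le\delta h_i/2$.

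A badly misclassified sample has a large gradient and a tiny hessian, so the first inequality may look surprising. It holds because such a gradient lies close to the end of the grid.

## 5 Theoretical Analysis

We state and discuss the results here. All proofs are in the appendix. Constants are not optimized.

**Definition 5.1** (Weak Learnability) A dataset is *$\gamma$-weakly learnable* if, for every probability distribution on its samples, some candidate split with leaf values in $\{-1,1\}$, possibly equal, has error at most $\frac12-\gamma$.

### 5.1 Upper Bounds

The first result makes no assumption about the data.

**Theorem 5.2** Fix the scores $F$, an integer $D\ge1$ and $\beta\in(0,1)$. Put $\Delta=\delta\ln(4(2M)^D/\beta)$. Under SR, with probability at least $1-\beta$,
$$|\tilde{\mathcal G}-\mathcal G|\le4\sqrt{\mathcal G\Delta}+5\Delta$$
holds simultaneously for all splits of all possible nodes of depth less than $D$, where the root has depth $0$.

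Unlike Theorem B.3.1 of [1], this covers unbalanced splits, arbitrarily small hessians, and nodes that were selected using the rounded values. The price is an additive term of order $2^{-B}$ instead of $4^{-B}$. The construction for Theorem 5.4 shows that this order is unavoidable.

**Theorem 5.3** Let $\Gamma=300\ln(16M)$ for SR, and $\Gamma=5N$ for an arbitrary rounding rule. For any initial scores, and however the trees are grown below the root, the following hold.

1. On any dataset, almost surely $\mathcal G^*(F^t)<\Gamma/K$ for all but finitely many $t$.
2. On a $\gamma$-weakly learnable dataset, put $E^*=\Gamma/(\gamma^2K)$. For every $E\ge E^*$,
$$\mathbb E\,\#\{t:\mathrm{err}(F^t)\ge E\}\le\frac{8\,\mathcal L(F^0)}{\eta\gamma^2E}.$$
3. If moreover $E^*\le2$, then $\mathcal L(F^t)\to0$ almost surely.

Starting from $F^0=0$, an error rate $\varepsilon\ge E^*/N$ is therefore reached in $O(1/(\eta\gamma^2\varepsilon))$ expected iterations, whatever $B$ is. With two bits and SR, the remaining error rate is $O(\log M/(\gamma^2N))$. For comparison, this is the order of the optimal test error of weak-to-strong learning with VC dimension $\log M$ [19].

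The proof also applies to exact arithmetic, with $\Gamma=0$. So the failures below are caused by rounding.

### 5.2 Lower Bounds

Call initial scores a *trap* if training with stumps never changes them.

**Theorem 5.4** There are absolute constants $c,\gamma_0>0$ such that the following hold for all $\gamma\le\gamma_0$ and $B\ge2$, with either $\psi$ or $\psi_\infty$.

1. Let $M\ge1/\gamma$ and $E=c\ln M/(\gamma^2K)\ge1$. Some $\gamma$-weakly learnable dataset with at most $M$ candidate splits has scores that make at least $E$ errors and are a trap for every rounding rule.
2. Let $N\ge1/\gamma$ and $E=cN\min\{1,1/(\gamma^2K)\}\ge1$. Some $\gamma$-weakly learnable dataset with at most $N$ samples and at most $1/\gamma$ candidate splits has scores that make at least $E$ errors and are a trap for RN.

Theorems 5.3 and 5.4 together determine the bitwidth up to an additive constant.

**Corollary 5.5** Let $\gamma\le\gamma_0$. Consider the least $B$ for which training almost surely reaches zero error on all $\gamma$-weakly learnable datasets, for all initial scores and tree sizes.

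1. For SR and at most $M\ge1/\gamma$ candidate splits, it is $\log_2(\ln M/\gamma^2)\pm O(1)$. No rounding rule saves more than $O(1)$ bits.
2. For RN and at most $N\ge1/\gamma$ samples, it is $\log_2(N/\gamma^2)\pm O(1)$.

The traps use stumps and specially chosen scores. For SR the same floor also appears, for a long but finite time, with larger trees and the default initialization.

**Theorem 5.6** There are absolute constants $c,C,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $M\ge\gamma^{-C}$, $N\ge\gamma^{-3}\ln M$ and $2\le\ell\le c/(\gamma^2K)$. There is a $\gamma$-weakly learnable dataset, with at most $M$ candidate splits and between $N/2$ and $N$ samples, such that:

1. The constant log-odds predictor makes at least $c\ln M/(\gamma^2K)$ errors.
2. Started from it, training with SR and leaf-wise trees of $\ell$ leaves does not change the scores during the first $T$ iterations, with probability at least $1-TM^{-c}$.

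### 5.3 Necessity of Clipping

**Theorem 5.7** Let $n\ge16K^2$ be even and $a=\lfloor\sqrt n/(4K)\rfloor$. There is a $\frac16$-weakly learnable dataset with $N=2n+2a$ samples and $n+3$ binary features, whose label is the majority of three features, with the following properties. Train stumps from $F^0=0$, choosing splits by $\psi_\infty$.

1. Under SR, with probability at least $1-13Te^{-\sqrt n/320}$, we have $\mathrm{err}(F^t)\ge2a$ for all $t\le T$. This holds whether or not the refitted leaf values are clipped.
2. In exact arithmetic with clipped leaf values, zero error is reached within $O(N/\eta)$ iterations.

On the same data, SR with the score $\psi$ reaches $O(\log N/K)$ errors in polynomial expected time, by Theorem 5.3. So clipping the leaf values is not enough. The clipping must also enter the gain.

Part 1 applies to the algorithm as stated in [1]. The experiments there also impose a minimum hessian sum per leaf, which rules out the small leaves used in this example.

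## 6 Discussion and Future Work

With stochastic rounding and clipped gains, each extra bit halves the worst-case number of remaining errors, up to constant factors, and the number does not grow with the dataset. More elaborate rounding on the same grid cannot improve this order. Replacing either ingredient by its simpler alternative brings back a polynomial dependence on $N$.

These are worst-case results about training error, and we have run no experiments. We do not know whether permanent traps of the same order exist for deep trees, and we have no upper bound matching Theorem 5.7. Our lower bounds do not cover non-uniform grids, or error feedback that moves a value beyond its two neighboring grid points. Lemma 4.1 uses the form of the logistic loss, so regression and ranking may behave differently.

## References

[1] Y. Shi, G. Ke, Z. Chen, S. Zheng, T.-Y. Liu. Quantized training of gradient boosting decision trees. NeurIPS, 2022. arXiv:2207.09682.

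[2] T. Chen, C. Guestrin. XGBoost: A scalable tree boosting system. KDD, 2016.

[3] G. Ke et al. LightGBM: A highly efficient gradient boosting decision tree. NeurIPS, 2017.

[4] L. Devos, W. Meert, J. Davis. Fast gradient boosting decision trees with bit-level data structures. ECML PKDD, 2019.

[5] R. Nock, R. Williamson. Lossless or quantized boosting with integer arithmetic. ICML, 2019.

[6] W. Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. NeurIPS, 2017.

[7] H. Li et al. Training quantized nets: A deeper understanding. NeurIPS, 2017.

[8] Z. Wang, M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074.

[9] Y. Freund. Boosting a weak learning algorithm by majority. Information and Computation, 1995.

[10] A. da Cunha, K. G. Larsen, M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. arXiv:2402.02976.

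[11] J. Bradley, R. Schapire. FilterBoost: Regression and classification on large datasets. NeurIPS, 2007.

[12] Z. Huang, K. Yi. Communication-efficient weighted sampling and quantile summary for GBDT. arXiv:1909.07633.

[13] B. Ibragimov, G. Gusev. Minimal variance sampling in stochastic gradient boosting. NeurIPS, 2019.

[14] P. Sun, T. Zhang, J. Zhou. A convergence rate analysis for LogitBoost, MART and their variant. ICML, 2014.

[15] N. Zozoulenko, D. Falkowski, T. Cass, L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581.

[16] N. Zozoulenko, D. Falkowski, T. Cass, L. Gonon. Affine-invariant cubic Newton with weak learners. arXiv:2610.33516.

[17] F. Bach. Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 2010.

[18] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European Journal of Combinatorics, 1986.

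[19] K. G. Larsen, M. Ritzert. Optimal weak to strong learning. NeurIPS, 2022.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 1963.

## A Summary of Appendix

Appendix B proves the upper bounds and Appendix C the lower bounds. Both use Bernstein's inequality [20, Section 2.8]. If $X$ is a sum of independent centered variables, each at most $b$ in absolute value, with total variance at most $V$, then for all $L>0$,
$$\Pr\big(|X|>\sqrt{2VL}+bL/3\big)\le2e^{-L}.\tag{1}$$

## B Proofs of the Upper Bounds

### B.1 Properties of the Clipped Score

**Lemma B.1** Let $H\ge0$, let $Q(w)=-Gw-\frac12Hw^2$, and let $w^*$ maximize $Q$ on $[-1,1]$. Write $\psi=\psi(G,H)$.

(a) For every positive $U\ge\max\{|G|,H\}$, we have $\psi\ge G^2/(2U)$. If $H>0$, then $\psi\le\psi_\infty$.

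(b) For $|w|\le1$, we have $Q(w)\le\psi-\frac12H(w-w^*)^2$. In particular, $Hw^{*2}\le2\psi$.

(c) Gains are nonnegative.

(d) Suppose a split has children $(G_1,\alpha H)$ and $(G-G_1,(1-\alpha)H)$, with $H>0$ and $0<\alpha<1$. Put $Z=G_1-\alpha G$. Then its gain is at most
$$\min\Big\{2|Z|,\ \frac{Z^2}{2\alpha(1-\alpha)H}\Big\}.$$

**Proof.** For (a), take $w=-G/U$ for the first bound and drop the constraint on $w$ for the second. For (b), expand $Q$ at $w^*$ and use $Q'(w^*)(w-w^*)\le0$. Then set $w=0$. For (c), use the parent's maximizer in both children.

For (d), write $\psi(G,H)=H\varphi(G/H)$, where $\varphi=\psi(\cdot,1)$ is the Huber function. Both $\varphi$ and $\varphi'$ are $1$-Lipschitz. The arguments of $\varphi$ in the children differ from $G/H$ by $Z/(\alpha H)$ and $-Z/((1-\alpha)H)$. The first bound follows from the Lipschitz property of $\varphi$. The second follows by expanding at $G/H$, since the linear terms cancel. ∎

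**Lemma B.2** If the root split has exact score $\mathcal G$, the iteration decreases $\mathcal L$ by at least $\eta\mathcal G/2$.

**Proof.** The logistic loss $l$ satisfies $|l'''|\le l''$. Hence, for $|u|\le1$,
$$l(F_i+u)-l(F_i)\le g_iu+h_i(e^{|u|}-1-|u|)\le g_iu+(e-2)h_iu^2 .$$
In a leaf, $u=\eta w^*$ and $-Gw^*=\psi+\frac12Hw^{*2}$. By Lemma B.1(b), the loss of the leaf falls by at least
$$\eta\big(\psi-(e-\tfrac52)Hw^{*2}\big)\ge(6-2e)\eta\psi\ge\eta\psi/2 .$$
By Lemma B.1(c), the leaf scores sum to at least $\mathcal G$. ∎

### B.2 Proof of Lemma 4.1

Let $\rho=q_i/\delta\in(0,K]$. If $\rho$ is an integer, $\tilde g_i$ has variance zero. Otherwise write $\rho=j+f$ with $j$ an integer and $0<f<1$, and put $j'=K-1-j\ge0$. Then
$$\rho(K-\rho)=(j+f)(j'+1-f)\ge j(1-f)+j'f+f(1-f)\ge Kf(1-f).$$
Since $K\delta\le1$,
$$\operatorname{Var}\tilde g_i=\delta^2f(1-f)\le\delta q_i\Big(1-\frac{q_i}{K\delta}\Big)\le\delta h_i .$$
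The fractional part of $h_i/\delta_h$ is at most $h_i/\delta_h$, so $\operatorname{Var}\tilde h_i\le\delta_hh_i\le\delta h_i/2$. ∎

### B.3 Proof of Theorem 5.2

Every child in question is an intersection of $D$ sides of candidate splits, with repetition allowed. There are at most $(2M)^D$ such sets. Apply (1) with $L=\Delta/\delta$, Lemma 4.1 and a union bound. With probability at least $1-\beta$, all these sets satisfy
$$|\tilde G-G|\le\sqrt{2H\Delta}+\Delta/3,\qquad|\tilde H-H|\le\sqrt{H\Delta}+\Delta/6 .$$
Since $\sqrt2+\frac12\le2$, it follows that for $|w|\le1$,
$$|\tilde Q(w)-Q(w)|\le2|w|\sqrt{H\Delta}+\Delta/2 .$$
Taking $w=w^*$ and using $Hw^{*2}\le2\psi$ gives $\tilde\psi\ge\psi-2\sqrt{2\psi\Delta}-\Delta/2$.

In the other direction, put $d=|w-w^*|\sqrt H$. Lemma B.1(b) gives
$$\tilde Q(w)\le\psi-\tfrac12d^2+2d\sqrt\Delta+2\sqrt{2\psi\Delta}+\tfrac12\Delta\le\psi+2\sqrt{2\psi\Delta}+\tfrac52\Delta .$$
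Thus $|\tilde\psi-\psi|\le2\sqrt{2\psi\Delta}+\frac52\Delta$. Add this over the two children and use $\sqrt{\psi_1}+\sqrt{\psi_2}\le\sqrt{2\mathcal G}$. ∎

### B.4 Proof of Theorem 5.3

Condition on the past, and suppose that $\mathcal G^*\ge\Gamma\delta$. We claim that with probability at least $\frac12$ the chosen root split has exact score $\mathcal G\ge\mathcal G^*/2$.

For SR, use Theorem 5.2 with $D=1$ and $\beta=\frac12$, so that $\mathcal G^*\ge300\Delta$. Applying it to the chosen split and to the best split gives
$$\mathcal G\ge\mathcal G^*-8\sqrt{\mathcal G^*\Delta}-10\Delta\ge\mathcal G^*/2 .$$
For an arbitrary rule, rounding changes each split score by at most $N(\delta+\delta_h/2)\le\frac54N\delta$. So $\mathcal G\ge\mathcal G^*-\frac52N\delta\ge\mathcal G^*/2$.

By Lemma B.2 the loss never increases, and in such an iteration its expected decrease is at least $\eta\mathcal G^*/8$. The loss is nonnegative. Therefore, with subscripts for the iteration,
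$$\mathbb E\sum_t\mathcal G_t^*\,\mathbf 1\{\mathcal G_t^*\ge\Gamma\delta_t\}\le8\mathcal L(F^0)/\eta.\tag{2}$$
Part 1 follows because $\delta_t\le1/K$.

Now apply Definition 5.1 to the weights $q_i/S$. It yields a split with $|G_1|+|G_2|\ge2\gamma S$. Let $S_1,S_2$ be the sums of $q_i$ in its children, so that $S_j\ge\max\{|G_j|,H_j\}$. Lemma B.1(a) and Cauchy–Schwarz give
$$\mathcal G^*\ge\frac{G_1^2}{2S_1}+\frac{G_2^2}{2S_2}\ge2\gamma^2S\ge\gamma^2\,\mathrm{err}(F).\tag{3}$$
If $\mathrm{err}(F^t)\ge E\ge E^*$, iteration $t$ contributes at least $\gamma^2E$ to the sum in (2). This proves part 2.

If $E^*\le2$, then $\mathcal G_t^*\ge2\gamma^2S_t\ge2\gamma^2K\delta_t\ge\Gamma\delta_t$ for every $t$. By (2) and (3), $\sum_tS_t<\infty$ almost surely. Hence every $q_i$ tends to zero, and so does $\mathcal L=-\sum_i\ln(1-q_i)$. ∎

## C Proofs of the Lower Bounds

### C.1 Informative Features and Decoys

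Let $m$ be the largest even integer with $2\gamma(m+1)\le1$. For small $\gamma_0$ we have $1/(4\gamma)\le m\le1/(2\gamma)-1$, and $m$ exceeds any prescribed constant.

Theorems 5.4 and 5.6 use $m$ *informative* features $x_1,\dots,x_m\in\{-1,1\}$. Fix $u\in\{-1,1\}^m$ with coordinate sum zero. Every positive sample has pattern $u$ or $-u$. Every negative sample has a *type* $j\in\{1,\dots,m\}$. Its pattern is whichever of $\pm u$ has $+1$ in coordinate $j$, with that coordinate flipped.

Then $y=1+\sum_jx_j$ on every sample. So $y/(m+1)$ is an average of $m+1$ stumps. Under any distribution one of them has correlation at least $1/(m+1)\ge2\gamma$ with $y$. The data are therefore $\gamma$-weakly learnable, whatever other features are added.

The other features are indicators of sets of samples, which we call *decoys*.

### C.2 Proof of Theorem 5.4

We specify the scores through the values $q_i\in(0,1)$. Let $a\ge2$ be even, $n=Ka$ and $k\ge1$. Assume for now that
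$$10^4k\le n\le km^2/400.\tag{4}$$
The largest $q_i$ will be $\frac23$. Hence $\delta=2/(3K)$ and $\delta_h\le1/(8K)=3\delta/16$.

**The bulk.** Take $a$ positive samples with $q_i=\frac23$, half with each pattern. All of them are misclassified.

Choose $n_j\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$ summing to $n/2$ over $\{j:u_j=1\}$ and to $n/2$ over $\{j:u_j=-1\}$. For each $j$, add $\lceil n_j/K\rceil$ negative samples of type $j$. Their values $q_i$ lie in $\{\delta,2\delta,\dots,K\delta\}$ and sum to $n_j\delta$.

The bulk has at most $2a+m$ samples, and its gradients lie on the grid. They sum to zero overall, and to $\mp n_j\delta$ on the side $x_j=\pm1$.

**The gadget.** Its samples have any patterns allowed in C.1.

- For part 1, take $2k$ positives with $q_i=\delta$ and $4k$ negatives with $q_i=\delta/2$. Fix $k$ of the positives. Each decoy consists of these together with $2k$ of the negatives, so there are $\binom{4k}{2k}\le16^k$ decoys.
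- For part 2, take $k$ positives with $q_i=\delta$ and $3k$ negatives with $q_i=\delta/3$. The only decoy is the whole gadget.

Every decoy and its complement have exact gradient sum zero. A stump that splits on a decoy is therefore refitted to zero. It remains to show that a decoy always wins.

**Some decoy has a large score.** In part 1, each negative gadget sample has its gradient rounded to $0$ or $\delta$, so some $2k$ of them are rounded alike. The corresponding decoy has $|\tilde G|=k\delta$. In part 2, RN rounds the gradients of all negative gadget samples to $0$, and again $|\tilde G|=k\delta$.

In both cases $\tilde H\le2k\delta+4k\delta_h\le4k\delta$. By Lemma B.1(a), the split has score at least $k\delta/8$. Every positive sample has $h_i\ge\delta/3>\delta_h$, so both sides have $\tilde H>0$. The same bound therefore holds for $\psi_\infty$.

**Informative splits have smaller scores.** On either side of $x_j$,
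$$|\tilde G|\le(n_j+4k)\delta\le(n/m+5k)\delta .$$
Each side contains $a/2$ bulk positives. These have $h_i=\frac29\ge\delta_h$, so $\tilde h_i\ge h_i/2=\frac19$. Thus $\tilde H\ge a/18=n\delta/12$. Under either $\psi$ or $\psi_\infty$, (4) bounds the score by
$$\frac{12\delta\,(n/m+5k)^2}{n}\le24\delta\Big(\frac n{m^2}+\frac{25k^2}n\Big)\le0.12\,k\delta<\frac{k\delta}8 .$$
So the scores are a trap with at least $a$ errors.

**Parameters for part 1.** Take $k=\lfloor\log_{16}(M/2)\rfloor$. There are at most $m+16^k\le M$ candidate splits. Let $a$ be the largest even integer not exceeding $A=km^2/(400K)$. For small $c$ we have $A\ge2E\ge2$, so $a\ge A/2\ge E$. Also $km^2/800\le n\le km^2/400$, which gives (4) for large $m$.

**Parameters for part 2.** Let $a$ be the largest even integer not exceeding $A=10^{-4}N\min\{1,m^2/K\}$, and let $k=\lceil400n/m^2\rceil$. Again $a\ge A/2\ge E$ for small $c$.

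The upper bound in (4) holds by the choice of $k$. Since $n\ge N/(2\cdot10^4)$, both $n$ and $m$ are large when $\gamma_0$ is small. Then $10^4k\le4\cdot10^6n/m^2+10^4\le n$.

There are $m+1\le1/\gamma$ candidate splits. The number of samples is at most
$$2a+m+4k\le0.0002N+0.5N+0.16N+4\le N.\qquad∎$$

### C.3 Proof of Theorem 5.6

**The dataset.** Put $\varepsilon=2^{-40}$, $k=\lfloor\frac12\log_2M\rfloor$ and $J=\lfloor\varepsilon m^2/K\rfloor$. For small $c$ we have $J\ge2\ell$.

A *group* consists of two positives, with patterns $u$ and $-u$, and $r$ negatives of each type, where $rm\ge4K$. A *block* consists of $k$ groups, and the dataset consists of $J$ blocks. The decoys are the nonempty unions of groups from a single block.

There are at most $m+J2^k\le M$ candidate splits when $C$ is large. The sample size is $Jk(rm+2)$. It is at most $\gamma^{-3}\ln M$ for the smallest admissible $r$, and it at most doubles when $r$ increases by one. So we can place it in $[N/2,N]$.

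The log-odds predictor gives every sample probability $p=2/(rm+2)\le\frac13$. It misclassifies all $2Jk$ positives, which proves part 1.

At these scores $\delta=(1-p)/K$. All hessians, and the gradients of the positive samples, lie on their grids. The gradient of a negative sample is rounded up to $\delta$ with probability $\rho=2K/(rm)\le\frac12$, and otherwise down to $0$.

For a union $P$ of $t$ groups, let $R_P$ count the samples rounded up, and put $\mu_P=\mathbb ER_P=2Kt$. Then
$$G_P=0,\qquad H_P=\delta\mu_P,\qquad\tilde G_P=\delta(R_P-\mu_P).$$
A tree that uses only decoys is thus refitted to zero.

Let $\mathcal T$ be the leaf-wise tree grown when only decoys are allowed. It is determined by the counts $R$ of the individual groups. It suffices to show that the actual tree equals $\mathcal T$ with probability at least $1-M^{-c}$.

Call a block *unused* if none of its decoys has been used so far. At every stage of $\mathcal T$, one *main* leaf contains all unused blocks, of which there are at least $J/2$. Every other leaf lies inside one block.

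**Step 1: a decoy of large gain is always available.** For one group, $X=R-2K$ is a centered binomial with variance $\sigma^2=2K(1-\rho)\ge K$. Also $\mathbb EX^4\le3\sigma^4+\sigma^2\le4\sigma^4$.

Hölder's inequality gives $\mathbb E|X|\ge\sigma/2$, so the positive and negative parts of $X$ each have mean at least $\sigma/4$. By Cauchy–Schwarz, $\Pr(\pm X\ge\sigma/8)\ge1/64$ for each sign. By the Chernoff bound, except with probability $2Je^{-k/512}$, every block has for each sign at least $k/128$ groups with $\pm X\ge\sqrt K/8$.

Let $A$ be the union of the $t\ge k/128$ such groups for one block and one sign. Since $\psi$ increases with $|G|$,
$$\tilde\psi_A\ge\psi\big(\delta t\sqrt K/8,\ 2K\delta t\big)=\delta t/256\ge2^{-15}\delta k .$$
Let $P$ be the main leaf, and let $w$ maximize $\tilde Q_P$. Take $A$ in an unused block, with the sign chosen so that $\tilde G_Aw\ge0$. Then $\tilde Q_A(w)\le0$, and
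$$\tilde\psi_{P\setminus A}\ge\tilde Q_P(w)-\tilde Q_A(w)\ge\tilde\psi_P .$$
Splitting off $A$ therefore gains at least $2^{-15}\delta k$.

**Step 2: the counts are not too large.** For a decoy $A$ we have $\mathbb Ee^{R_A}\le e^{2\mu_A}$. So, except with probability $J2^ke^{-2k}\le Je^{-k}$, every decoy satisfies $R_A\le2\mu_A+2k$.

Put $\nu_P=\max\{\mu_P,k\}$. Every node $P$ of $\mathcal T$ then satisfies $R_P\le4\nu_P$. This is immediate for nodes inside one block. For a main node, $R_P\le2\mu_P+2kJ$ and $\mu_P\ge kJ$.

**Step 3: informative splits have small gain.** Condition on the group counts, which fixes $\mathcal T$. In each group the samples rounded up form a uniform subset of the negatives, independently across groups.

Fix a node $P$ of $\mathcal T$ and a feature $x_j$. The side $x_j=1$ contains half of the positives and a fraction $\theta=\frac12-\frac1m$ of the negatives of each group. Its share of $H_P$ is therefore some $\alpha\in[\theta,\frac12]$.

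Let $R^+$ count the samples rounded up on this side. The moment generating function of a sample sum without replacement is at most that of the sum with replacement [21, Theorem 4]. Applying this in each group, Hoeffding's bound gives
$$\Pr\big(|R^+-\theta R_P|>\sqrt{\varepsilon kR_P}\big)\le2e^{-2\varepsilon k}.$$
Exclude this event for all of the at most $2\ell m$ pairs $(P,j)$. The quantity $Z$ of Lemma B.1(d) is
$$Z=\delta\big[(R^+-\theta R_P)+(\theta-\alpha)R_P+(\alpha-\tfrac12)\mu_P\big].$$
Hence $|Z|\le\delta\big(2\sqrt{\varepsilon k\nu_P}+5\nu_P/m\big)$.

If $\mu_P<k$, the gain is at most $2|Z|\le\delta k(4\sqrt\varepsilon+10/m)$. If $\mu_P\ge k$, use $\alpha\ge\frac14$ and $\mu_P\le2KkJ\le2\varepsilon km^2$. The gain is then at most
$$\frac{3Z^2}{\delta\mu_P}\le6\delta\Big(4\varepsilon k+\frac{25\mu_P}{m^2}\Big)\le324\,\varepsilon\delta k .$$
For large $m$, both bounds are below $2^{-15}\delta k$.

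**Conclusion.** By induction on the splits, the actual tree is $\mathcal T$. The total failure probability is at most
$$2Je^{-k/512}+Je^{-k}+4\ell me^{-2\varepsilon k}\le m^3e^{-2\varepsilon k}\le M^{-c}$$
for large $C$ and small $c$. A union bound over $T$ iterations completes the proof. ∎

### C.4 Proof of Theorem 5.7

**The dataset.** The three informative features are $z,v,v'\in\{-1,1\}$. For each label $y$ take:

- $n$ *regular* samples with $z=y$, half with $(v,v')=(1,-1)$ and half with $(v,v')=(-1,1)$;
- $a$ *exceptional* samples with $z=-y$ and $v=v'=y$.

Then $y=z+v+v'$ on every sample. So $y$ is the majority of the three features, and the data are $\frac16$-weakly learnable as in C.1. Match the regular positives with the regular negatives, and let the $n$ pairs be the decoys.

**Part 1.** Consider the invariant
$$F_i=fz_i\ \text{ for all } i,\qquad0\le f\le f^*:=\ln(n/a).\tag{5}$$
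It holds initially, and it implies that all $2a$ exceptional samples are errors. Put $q(f)=1/(1+e^f)$. Under (5), regular samples have $q_i=q(f)$ and exceptional samples have $q_i=1-q(f)$. All hessians equal $h=-q'(f)$, so they are rounded exactly.

A split on a pair has both exact gradient sums zero and changes nothing. A split on $z$ increases $f$ by an amount between $0$ and $(q(f)-q(f^*))/h$. This is at most $f^*-f$, because $q$ is convex on $[0,\infty)$. So (5) persists until $v$ or $v'$ is chosen.

Measure gradients in units of $\delta$ and scores in units of $\delta^2/(2h)$. The score of a leaf is then its squared gradient sum divided by its size. Exceptional gradients have magnitude exactly $K$, and regular ones have magnitude $\rho=Ke^{-f}$. Put
$$b=Ka\in[\sqrt n/8,\sqrt n/4],\qquad\mu=n\rho\ge b .$$

The six leaves of the splits on $z,v,v'$ each have size $n+a$. Their exact sums have magnitude $\mu-b$ for $z$, and $b$ for $v$ and $v'$. The rounding error in each has variance at most $\mu$. By (1) with $L=\mu/40$, all six errors are at most $\mu/4$ in absolute value, except with probability $12e^{-b/40}$. Assume this holds.

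- If $\mu>4b$, then $\mu-b-\mu/4>b+\mu/4$. So $z$ beats $v$ and $v'$.
- If $\mu\le4b$, the scores of $v$ and $v'$ are at most $2(2b)^2/(n+a)<\frac12$. A pair whose two gradients are rounded to different magnitudes has score at least $\frac12$. Since $\rho\le4b/n\le\frac14$, no such pair exists with probability $(1-2\rho(1-\rho))^n\le e^{-\mu}\le e^{-b}$.

Each iteration therefore breaks (5) with probability at most $13e^{-b/40}\le13e^{-\sqrt n/320}$.

**Part 2.** We first show that every node satisfies $\psi\ge\min\{\psi_\infty/2,\frac14\}$ in exact arithmetic. If $|G|\le2H$, this is Lemma B.1(a) with $U=2H$.

Suppose that $|G|>2H$. Each $g_i$ is within $\min\{q_i,1-q_i\}\le2h_i$ of an integer. So $G$ is within $2H$ of an integer, which must be nonzero. Then $|G|\ge1-2H>1-|G|$, and $\psi\ge|G|/2>\frac14$.

While an error remains, (3) shows that the chosen split has unclipped score at least $\mathcal G^*\ge\gamma^2=\frac1{36}$. Its clipped score is thus at least $\frac1{72}$. By Lemma B.2, the loss falls by at least $\eta/144$. Since $\mathcal L(0)=N\ln2$, zero error is reached within $O(N/\eta)$ iterations. ∎
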